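# The Exact Boundary of Global-Game Selection with a Less-Informed Hidden Defender

Claude

*Autonomous unpublished manuscript*

## Abstract

A privately informed defender who acts simultaneously and in secret can create several equilibria in the currency-attack global game. We determine when this happens if noise is small and traders' signals are much more precise than his. All Bayesian equilibria are allowed. Let $\lambda$ be the defender's capacity, $c_L$ his cost, and $c_S$ the cost of attacking. If $\lambda<c_S<1-\lambda(1-c_L)$, the equilibrium is unique for every regular prior and all smooth, strictly log-concave noise densities, although the game is not dominance solvable. In the Gaussian model this window is exact, apart from two equality cases that we do not treat. If $c_S$ exceeds both bounds, a deterrence equilibrium coexists with the undefended benchmark. If $c_S<\lambda$, there is a continuum of limit outcomes when traders' noise vanishes sufficiently fast relative to the defender's. We also find sharp bounds on the states in which the peg always falls or always survives in the limit.

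## 1 Introduction

Small private noise selects one outcome in a coordination game because optimal behavior spreads inward from the dominance regions (Carlsson and van Damme, 1993; Morris and Shin, 1998; Frankel et al., 2003). A strategic defender of the status quo removes the complementarity on which this argument rests. Lukyanov and Yosifov (2026) show that the consequences can be real: at one Gaussian parameter vector, and near it, a hidden defender produces exactly three cutoff equilibria.

Their analysis leaves the selection question open. The example has fixed noise, and only symmetric cutoff strategies are counted. Their sufficient condition for uniqueness fails for every given defense cost once the defender's signal is precise enough. We ask which payoffs yield uniqueness, among all equilibria, as noise vanishes.

We answer this question when traders are much better informed than the defender. The condition is

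$$
\lambda<c_S<\bar c:=1-\lambda(1-c_L). \tag{1}
$$

Under (1) the game has exactly one equilibrium once the defender's noise and the ratio of traders' noise to his are both small. This holds for every positive $C^1$ prior density that is bounded and has bounded derivative, and for all positive, $C^1$, strictly log-concave noise densities. Iterated dominance cannot deliver the result, since it leaves both actions alive on an interval of asymptotic length at least $\lambda(1-c_L)$.

The proof uses the first gap in the set of attacking signals. The traders at its two ends must both be indifferent. A less-informed defender, however, intervenes only against a substantial mass of pivotal states, and almost all of that mass lies beyond the gap. Defense is therefore more likely at the upper end, which is incompatible with indifference at both ends.

Each inequality in (1) excludes a different kind of multiplicity. If $c_S>\bar c$, expected defense can deter attacks on a peg that would fall unaided. If $c_S<\lambda$, the defender can defeat a unanimous attack in some states where an undefended peg would fall. Traders can then attack on many short intervals of signals. When the defender's noise is Gaussian, the prior is analytic, and traders' noise vanishes fast enough, these strategies generate a continuum of limit outcomes. Condition (1) is thus necessary and sufficient in the Gaussian model, provided $c_S\notin\{\lambda,\bar c\}$.

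The game is due to Lukyanov and Yosifov (2026). Corsetti et al. (2004) study limits in relative precision with a large trader who joins the attack, so that complementarity is preserved. Bauer and Herz (2009) consider a central bank that is imperfectly informed when it responds to an attack. Jann and Schottmüller (2021) obtain uniqueness under secret defense with a large finite number of attackers. In Angeletos et al. (2006), multiplicity comes from observed policy. Our bounds across equilibria follow the approach that Angeletos and Pavan (2013) take to that setting.

Without global complementarity, Goldstein and Pauzner (2005) exclude non-threshold bank-run equilibria under uniform noise by comparing indifferent types. We borrow that idea and combine it with a pairing of states similar to the reflection method of Gidas et al. (1979). Karp et al. (2007) obtain nonmonotone strategies from congestion. Veiel (2025) and Golden (2026) study payoff conditions for limit uniqueness in two-player supermodular games with multidimensional noise. Our construction for $c_S<\lambda$ uses zero-counting methods from total positivity and approximation theory (Karlin, 1968; Pinkus, 1985).

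## 2 Model

Each trader in a unit continuum chooses whether to attack. Simultaneously, a defender chooses $g\in\{0,1\}$. If a mass $M$ attacks, the peg collapses when $M-\lambda g\ge\theta$. An attacker pays $c_S$ and receives $1$ upon collapse. The defender pays $c_Lg$ and receives $1$ upon survival. The parameters $\lambda,c_L,c_S$ lie in $(0,1)$.

The state has a positive $C^1$ density $p$, with $p$ and $p'$ bounded. Trader $i$ observes $x_i=\theta+\sigma\varepsilon_i$, and the defender observes $y=\theta+\rho\eta$. The state and the shocks are independent. The shock densities $f$ and $\psi$ are positive, $C^1$ and strictly log-concave, with CDFs $F$ and $\Psi$. We normalize both modes to zero and write $f_\sigma(t)=f(t/\sigma)/\sigma$, and similarly $\psi_\rho$. For one construction we also assume

$$
\psi\text{ is standard normal and }p\text{ is real analytic}. \tag{G}
$$

The model of Lukyanov and Yosifov satisfies all these assumptions for every prior mean and precision.

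Let $s(x)$ be the population-average probability of attack at signal $x$, and $d(y)$ the probability of defense at signal $y$. We assume exact conditional aggregation. The attacking mass and the probability of defense in state $\theta$ are

$$
M(\theta)=\int s(x)f_\sigma(x-\theta)\,dx,\qquad D(\theta)=\int d(y)\psi_\rho(y-\theta)\,dy .
$$

The pivotal set is $P=\{\theta:\theta\le M(\theta)<\theta+\lambda\}$, and the collapse probability is

$$
W=(1-D)\,\mathbf 1\{M\ge\theta\}+D\,\mathbf 1\{M\ge\theta+\lambda\}. \tag{2}
$$

The gains from attack and defense are the $C^1$ functions

$$
u(x)=\mathbb E[W\mid x]-c_S,\qquad v(y)=\Pr(P\mid y)-c_L .
$$

In an equilibrium, $s=1$ where $u>0$ and $s=0$ where $u<0$, and likewise for $d$ and $v$. Strategies are identified up to null sets. Every trader faces the same $u$, so the definition covers asymmetric and mixed equilibria.

A *vanishing sequence* has $\rho_n\to0$ and $\sigma_n/\rho_n\to0$. A *limit outcome* is a weak\* limit in $L^\infty(\mathbb R)$ of equilibrium collapse probabilities along such a sequence. Its *frontier* is the supremum of its essential support. Put

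$$
\theta_0=1-c_S,\qquad \theta_D=\frac{1-c_S}{1-c_L}-\lambda .
$$

Then $\theta_D>0$ if and only if $c_S<\bar c$. We usually suppress the index $n$. The letters $c$ and $C$ denote positive constants that do not depend on $n$ and may change from line to line.

Two standard facts will be used throughout.

**Monotone beliefs.** Log-concavity makes posteriors stochastically increasing in signals. We always have $W=1$ below $-\lambda$, $W=0$ above $1$, and $P\subset(-\lambda,1]$. For small noise, and whatever the strategies, it follows that $u>0$ on $(-\infty,-2]$, $u<0$ on $[2,\infty)$, and $v<0$ outside $(-2,2)$.

**Rescaling.** Suppose $x_n$ is bounded, $\sigma\to0$, and uniformly bounded functions $q_n(x_n+\sigma\,\cdot)$ converge weak\* to $q$. Then

$$
\mathbb E[q_n(\theta)\mid x=x_n+\sigma\xi]\longrightarrow\int q(t)f(\xi-t)\,dt\quad\text{in }C^1_{\rm loc}. \tag{R}
$$

Indeed, the prior cancels in the limit, $f$ and $f'$ are integrable, and translation is continuous in $L^1$. The same statement holds for $\psi$ and $\rho$. In particular, $F((x_n-\theta)/\sigma)$ is asymptotically uniform given $x_n$. This is the Laplacian belief of Morris and Shin (2003). Integrability of $f'$ and $\psi'$ also gives $|M'|\le C/\sigma$ and $|D'|\le C/\rho$.

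## 3 The benchmark and the shape of defense

If traders use a cutoff $x$, then $M(\theta)=F((x-\theta)/\sigma)$ and $P=(a,b]$, where

$$
x=a+\sigma F^{-1}(a+\lambda)=b+\sigma F^{-1}(b). \tag{3}
$$

**Lemma 1.** *Suppose $c_S>\lambda$. There is a neighborhood of $\theta_0$ such that, when $\rho$ and $\sigma/\rho$ are small, exactly one equilibrium has no defense and a cutoff in that neighborhood. Its collapse threshold tends to $\theta_0$.*

*Proof.* Without defense, the marginal trader's gain is

$$
\frac{\int_b^1p(x-\sigma F^{-1}(t))\,dt}{\int_0^1p(x-\sigma F^{-1}(t))\,dt}-c_S .
$$

As a function of $b$, it converges to $\theta_0-b$ in $C^1$ on compact subsets of $(0,1)$. It therefore has exactly one root near $\theta_0$. Since $W=\mathbf 1\{\theta\le b\}$, the corresponding cutoff is a best response. Since $0<\theta_0<1-\lambda$, equation (3) gives $|P|=O(\sigma)$. Hence $\Pr(P\mid y)=O(\sigma/\rho)$ uniformly on $[-2,2]$, and $v<0$ everywhere. ∎

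We call this equilibrium the *benchmark*. The next lemma describes defense against an arbitrary pivotal set. The probability of defense is rising up to the point where pivotal states begin to have appreciable mass.

**Lemma 2.** *Let $\rho\to0$ and let $d$ be a best response to a measurable pivotal set $P\subset(-\lambda,1]$. Suppose $z_n$ is bounded and $|P\cap(-\infty,z_n]|=o(\rho)$. Then $\limsup D(z_n)\le1-c_L$. Moreover, for some $c>0$ and all large $n$,*

$$
\rho D'(\theta)\ge cD(\theta)\qquad\text{for all }\theta\le z_n+c\rho . \tag{4}
$$

*Proof.* Uniformly on $[-2,2]$, we have $\Pr(P\mid y)\le\Pr(\theta>z_n\mid y)+o(1)$. Monotone beliefs and (R) show that

$$
v(y)\ge0\quad\Longrightarrow\quad y\ge z_n+\rho\,[\Psi^{-1}(c_L)-o(1)]. \tag{5}
$$

This proves the first claim.

If (4) fails, there are, along a subsequence, $c_n\downarrow0$ and $\theta_n\le z_n+o(\rho)$ with

$$
\int d(\theta_n+\rho\xi)\,[\psi'(\xi)+c_n\psi(\xi)]\,d\xi>0 .
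$$

Write $\tilde v(\xi)=v(\theta_n+\rho\xi)$. The defender acts surely on each component of $\{\tilde v>0\}$, and $\tilde v'=0$ almost everywhere on $\{\tilde v=0\}$. Hence there are zeros $\xi_1\le\xi_2$ of $\tilde v$ such that $\psi'+c_n\psi$ has positive average on $[\xi_1,\xi_2]$. If $\xi_1=\xi_2$, the average means the value at that point, and $\tilde v'(\xi_1)=0$.

The function $\psi'/\psi$ is strictly decreasing and vanishes at zero, so $\xi_1\le o(1)$. By (5), $\xi_1$ is bounded below. Since $\psi(\xi_2)\ge\psi(\xi_1)-c_n$, the point $\xi_2$ is also bounded.

Pass to limits, keeping the names $\xi_1,\xi_2$, and let $q$ be a weak\* limit of $\mathbf 1_P(\theta_n+\rho\,\cdot)$. Then $q=0$ on $(-\infty,0)$. By (R), the function $\pi=q*\psi$ equals $c_L$ at $\xi_1$ and $\xi_2$, so $q\ne0$.

If $\xi_1<\xi_2$, then $\psi(\xi_2)\ge\psi(\xi_1)$. Strict log-concavity gives $\psi(\xi_2-t)>\psi(\xi_1-t)$ for all $t>0$, so $\pi(\xi_2)>\pi(\xi_1)$, a contradiction. If $\xi_1=\xi_2$, then $\xi_1\le0$ gives $\pi'(\xi_1)>0$. But Rolle's theorem and (R) give $\pi'(\xi_1)=0$. ∎

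In an equilibrium, let $x_1=\min\{x:u(x)\le0\}$ and $\bar x=\max\{x:u(x)\ge0\}$. Let $\Lambda(t)$ be the probability that a uniform variable on $[0,1]$ exceeds $t$.

**Lemma 3.** *Consider equilibria along a vanishing sequence, with $x_1\to z$ and $D(x_1)\to\Delta$. Then $z\le\limsup\bar x\le\theta_0$ and*

$$
c_S\ge(1-\Delta)\Lambda(z)+\Delta\,\Lambda(z+\lambda). \tag{6}
$$

*If $z<1-\lambda$, there is a constant $K$ such that eventually $M(\theta)\ge\theta+\lambda$ for all $\theta\le x_1-K\sigma$. If $z\le0$, then $z\ge\theta_D$.*

*Proof.* We have $u(x_1)=u(\bar x)=0$ and

$$
F((x_1-\theta)/\sigma)\le M(\theta)\le F((\bar x-\theta)/\sigma).
$$

The upper bound and Laplacian beliefs give $c_S\le\Lambda(\limsup\bar x)$. The lower bound gives (6), because $D$ varies by $o(1)$ over distances of order $\sigma$.

If $z<1-\lambda$, take $K$ with $F(K)>z+\lambda$. Lemma 2 then applies at $x_1$ and yields $\Delta\le1-c_L$. If $z\le0$, inequality (6) therefore implies $c_S\ge c_L+(1-c_L)\Lambda(z+\lambda)$. Since $c_S<1$, we must have $\Lambda(z+\lambda)=1-z-\lambda$. Rearranging gives $z\ge\theta_D$. ∎

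## 4 The first-gap mechanism

The following result holds for all payoffs. It says that attacks which stop at a state in $(0,1-\lambda)$ never resume.

**Proposition 1.** *Consider equilibria along a vanishing sequence, with $x_1\to z\in(0,1-\lambda)$. For all large $n$, traders use the cutoff $x_1$ and the defender never acts. Moreover, $z=\theta_0$.*

*Proof.* Suppose that $x_2=\inf\{x>x_1:u(x)\ge0\}$ is finite along a subsequence. Then $u(x_1)=u(x_2)=0$, and $u'(x_1)=0$ if the two points coincide. Put $\ell=x_2-x_1$ and $r=\sigma+\ell$. We may assume that $\ell/\sigma\to k\in[0,\infty]$ and $D(x_1)\to\Delta$.

*Step 1: pairing states.* Define the probability density

$$
h(\theta)=\int_0^1f_\sigma(x_1+t\ell-\theta)\,dt .
$$

Its derivative is $[f_\sigma(x_1-\theta)-f_\sigma(x_2-\theta)]/\ell$, or $-f_\sigma'(x_1-\theta)$ if $\ell=0$. In either case, indifference gives

$$
\int p\,(W-c_S)\,h'\,d\theta=0 . \tag{7}
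$$

By strict log-concavity, $h$ increases strictly up to a point $m\in[x_1,x_2]$ and decreases strictly afterward. The function $rh$ is bounded above. For each $K$, it is bounded away from zero on $[x_1-K\sigma,x_2+K\sigma]$. Its supremum outside that interval tends to zero as $K\to\infty$. These bounds follow from the definition of $h$ and are uniform in $n$.

Let $\omega$ be uniform on $(0,1)$, and let $\theta_-<m<\theta_+$ solve $h(\theta_\pm)=\omega h(m)$. Subscripts $\pm$ denote evaluation at these points. Changing variables on each side of $m$ turns (7) into

$$
\mathbb E_\omega[p_+(W_--W_+)]=\mathbb E_\omega[(p_+-p_-)(W_--c_S)]. \tag{8}
$$

The distance $R=\theta_+-\theta_-$ satisfies $\mathbb E_\omega R=1/h(m)\le Cr$. The right side of (8) is therefore $O(r)$.

*Step 2: collapse is more likely in the lower state of each pair.* We have

$$
1-M(\theta)=\ell h(\theta)+\int_{x_2}^\infty(1-s(x))f_\sigma(x-\theta)\,dx . \tag{9}
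$$

For $x\ge x_2$, log-concavity makes $f_\sigma(x-\theta)/h(\theta)$ nondecreasing in $\theta$. Since $h_-=h_+$, it follows that $M_-\ge M_+$. Both indicators in (2) are thus weakly larger at $\theta_-$. Consequently, for either choice of sign,

$$
W_--W_+\ge(D_+-D_-)\,\mathbf 1_P(\theta_\pm). \tag{10}
$$

Take $K$ as in Lemma 3, large enough that $F(-K)+1-F(K)<z/2$. No state below $x_1-K\sigma$ is pivotal. Nor is any state in $[x_1+K\sigma,x_2-K\sigma]$, because $M<z/2<\theta$ there. Hence $|P\cap(-\infty,x_2]|=O(\sigma)$, and (4) holds up to $x_2+c\rho$.

If $\theta_-\in P$, then $\theta_->x_1-K\sigma$. The bounds on $h$ give $\omega\ge c$ and then $\theta_+\le x_2+C\sigma$, so $D_+\ge D_-$. If $\theta_-\notin P$, the corresponding right side of (10) is zero. Thus $W_-\ge W_+$ for every $\omega$.

*Step 3: the case $\Delta>0$.* Indifference at $x_1$ gives $\Pr(M<\theta+\lambda\mid x_1)\ge1-c_S$. After enlarging $K$, the set $\{M<\theta+\lambda\}$ has measure at least $c\sigma$ in $I=[x_1-K\sigma,x_1+K\sigma]$. Either all these states are pivotal, or $M-\theta$ passes from $\lambda$ to $0$ within $I$. Since $|M'|\le C/\sigma$, in both cases $|P\cap I|\ge c\sigma$.

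There is a set $P'\subset P\cap I$ of measure at least $c\sigma$ on which $|h'|\ge c\,h(m)/\sigma$ and whose points belong to pairs with $R\ge cr$. To see this, distinguish two cases.

- If $k<\infty$, then $\sigma^2h'(x_1+\sigma\,\cdot)$ converges locally uniformly to a continuous function with one zero. Remove from $P\cap I$ the states within a small multiple of $\sigma$ of $m$.
- If $k=\infty$, then $\sigma\ell h'(x_1+\sigma t)\to f(-t)$ and $\ell h(x_1+\sigma t)\to1-F(-t)<1$, locally uniformly. At the midpoint of the gap, $\ell h\to1$. Every state in $I$ is therefore paired with one beyond the midpoint, and we take $P'=P\cap I$.

The probability that $\theta_-$ or $\theta_+$ lies in $P'$ is at least $\int_{P'}|h'|/(2h(m))\ge c$. For such pairs $\omega\ge c$, so both points lie in $[x_1-C\sigma,x_2+C\sigma]$. On that interval, (4) gives $D\ge\Delta/2$ and $D'\ge c/\rho$. By (10) and Step 2, the left side of (8) is at least $cr/\rho$. The right side is $O(r)$, a contradiction.

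*Step 4: the case $\Delta=0$.* Lemma 3 gives $z=\theta_0$ and $\ell\to0$. Moreover,

$$
W(x_1+\sigma t)\ge[1-D(x_1+\sigma t)]\,\mathbf 1\{F(-t)\ge x_1+\sigma t\}.
$$

Given $x_1$, the left side has expectation $c_S$, and the expectation of the right side tends to $c_S$. Hence $W(x_1+\sigma t)\to\mathbf 1\{F(-t)\ge z\}$ in $L^1_{\rm loc}$. By (R), $u(x_1+\sigma\,\cdot)$ converges in $C^1_{\rm loc}$ to a function with negative derivative. This forces $k=\infty$.

For $\omega$ in a compact subset of $(0,1)$, we now have $\theta_-=x_1+O(\sigma)$ and $\theta_+=x_2+O(\sigma)$. Also $D_-\to0$, and (9) gives $M_-\to1-\omega$. Since $R/\ell\to1$ pointwise and $\mathbb E_\omega R/\ell\to1$, the ratio converges in $L^1$. The right side of (8), divided by $\ell$, therefore tends to

$$
p'(z)\,[\Pr(1-\omega>z)-c_S]=0 .
$$

On a fixed neighborhood of $\omega=1-z$, we have $d\theta_-/d\omega=h(m)/h'(\theta_-)=O(\sigma)$. Thus $M_--\theta_-$ is Lipschitz in $\omega$ there, uniformly in $n$, and it converges to $1-\omega-z$. It follows that $0\le M_--\theta_-<\ell/2$ on a subset of measure at least $c\ell$. On that subset $W_-\ge1-D_-\ge1/2$, whereas

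$$
M_+-\theta_+\le M_--\theta_--R<0,
$$

so $W_+=0$. The left side of (8) is at least $c\ell$, again a contradiction.

We conclude that eventually $u<0$ on $(x_1,\infty)$. Then (3) gives $|P|=O(\sigma)$, so the defender never acts. Indifference at $x_1$ yields $c_S=1-z$. ∎

**Proposition 2.** *Suppose (1) holds. There is $\bar\varepsilon>0$ such that the benchmark is the only Bayesian equilibrium whenever $\rho\le\bar\varepsilon$ and $\sigma\le\bar\varepsilon\rho$.*

*Proof.* Otherwise there is a vanishing sequence of equilibria that differ from the benchmark. Pass to a subsequence as in Lemma 3. Since $\theta_D>0$, that lemma gives $0<z\le\theta_0<1-\lambda$. Proposition 1 and Lemma 1 then identify these equilibria with the benchmark for large $n$, a contradiction. ∎

The proposition covers the usual limit in which all noise is scaled down by a common factor, provided the fixed ratio $\sigma/\rho$ is small.

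**Corollary 1.** *Suppose (1) holds, and fix $\theta_0-\lambda(1-c_L)<x'<x''<\theta_0$. When $\rho$ and $\sigma/\rho$ are small, both actions survive iterated deletion of interim strictly dominated actions at every trader signal in $[x',x'']$.*

*Proof.* Let $\hat s(x)$ equal $1$ below $x'$, $x+\lambda/2$ on $[x',x'']$, and $0$ above $x''$. Its pivotal set differs from $[x',x'']$ by measure $O(\sigma)$. By (R), a best response $\hat d$ has $D(x')\to1-c_L$.

Against $\hat d$ and the cutoff $x'$,

$$
W\le\mathbf 1\{\theta\le a\}+(c_L+o(1))\,\mathbf 1\{a<\theta\le b\}.
$$

The bound is nonincreasing in $\theta$. Its expectation at signal $x'$ tends to $1-x'-\lambda(1-c_L)<c_S$. Abstention is therefore a best response at every $x\ge x'$. Attack is a best response to the benchmark at every $x\le x''$.

Every action used by the benchmark, the cutoff $x'$, $\hat s$ or $\hat d$ is thus a best response to strategies in this same list. By induction, none is deleted. ∎

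## 5 Multiplicity outside the window

When attacking is expensive, expected defense can move the collapse threshold below zero.

**Proposition 3.** *Suppose $c_S>\bar c$. Along every vanishing sequence there are, for large $n$, cutoff equilibria with active defense whose limit outcome is $\mathbf 1\{\theta<\theta_D\}$.*

*Proof.* Here $-\lambda<\theta_D<0$. Consider cutoffs $x$ in a compact neighborhood of $\theta_D$ inside $(-\lambda,0)$. By (3), $a=x+O(\sigma)$ and $b\to0$. By (R), $v$ has exactly two zeros, both simple:

$$
a+\rho[\Psi^{-1}(c_L)+o(1)],\qquad b+\rho[\Psi^{-1}(1-c_L)+o(1)].
$$

The defender acts between them. Hence $D$ is log-concave in $\theta$ and continuous in $x$, and both $D(a)$ and $D(b)$ tend to $1-c_L$.

The marginal trader's gain is continuous in $x$ and converges uniformly to

$$
1-(x+\lambda)(1-c_L)-c_S=(1-c_L)(\theta_D-x).
$$

It therefore has roots $x\to\theta_D$.

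It remains to check the other signals. By (R), for any fixed $K$ the function $u$ is eventually strictly decreasing on $[x-K\sigma,x+K\sigma]$. For large $K$, lower signals assign probability greater than $c_S$ to $\theta\le a$. Log-concavity of $D$ gives $W\le c_L+o(1)$ above $a$, and $c_L<\bar c<c_S$. Thus $u<0$ at higher signals. Finally, $D\to1$ on $(\theta_D,0)$, which gives the stated limit. ∎

For the rest of this section, assume (G) and $c_S<\lambda$. Put $w=1-\lambda<\theta_0$. Above $w$, even a unanimous attack is pivotal. If traders with nearly exact signals attack on $(-\infty,w]\cup A$, with $A\subset[w,\theta_0]$, the pivotal set is approximately $A$. A trader at a switching point $\theta$ expects success with probability approximately $(1-\theta)(1-D(\theta))$. In the limit she is indifferent when $D(\theta)$ equals

$$
\delta(\theta)=1-\frac{c_S}{1-\theta}.
$$

These conditions are the first-order conditions of a minimization problem. For measurable $A\subset[w,\theta_0]$, define

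$$
V_A(y)=\int p(\theta)[\mathbf 1_A(\theta)-c_L]\psi_\rho(y-\theta)\,d\theta,\qquad
D_A(\theta)=\int_{\{V_A>0\}}\psi_\rho(y-\theta)\,dy,
$$

$$
\mathcal E(A)=\int\max\{V_A,0\}\,dy-\int_Ap\,\delta\,d\theta .
$$

For small $\rho$, the analytic function $V_A$ has finitely many zeros. Thus $D_A$ comes from the defender's unique best response to $A$, and it varies continuously with $\mathbf 1_A\in L^1$. Convexity of the positive part gives

$$
\mathcal E(A')-\mathcal E(A)\le\int(\mathbf 1_{A'}-\mathbf 1_A)\,p\,(D_{A'}-\delta)\,d\theta . \tag{11}
$$

Consider the sets

$$
A(e)=[w,e_1]\cup[e_2,e_3]\cup\dots\cup[e_{2N},e_{2N+1}],\qquad w\le e_1\le\dots\le e_{2N+1}\le\theta_0 .
$$

Applying (11) in both directions shows that $\mathcal E$ is $C^1$ in $e$, with

$$
\frac{\partial\mathcal E}{\partial e_i}=(-1)^{i+1}p(e_i)\,[D_A(e_i)-\delta(e_i)]. \tag{12}
$$

For $\gamma>0$, we minimize

$$
\mathcal E(A(e))+\gamma\rho N \tag{13}
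$$

over $N\ge0$ and $e$. A minimizer exists because $\mathcal E$ is continuous and bounded below. Its coordinates are distinct, since otherwise $N$ could be reduced.

The charge $\gamma$ is fictitious and does not enter (12). Different charges will therefore produce different equilibria of the same game.

**Lemma 4.** *There are $\theta_1\in(w,\theta_0)$ and a continuous positive function $\gamma(\cdot)$ on $(\theta_1,\theta_0)$ with the following property. Let $\rho\to0$ and $t_n\to t\in(\theta_1,\theta_0)$, and let $A$ minimize (13) with charge $\gamma(t_n)$. Then:*

1. *eventually $D_A<1-c_S$ on $A$;*
2. *$\max A\to t$, and $\liminf|A\cap I|>0$ for every nonempty open interval $I\subset(\theta_1,t)$;*
3. *eventually $w<e_1$ and $e_{2N+1}<\theta_0$, so $D_A(e_i)=\delta(e_i)$ for all $i$.*

*Proof.* We first show that $D_A<1-c_S$ on every nondegenerate component of a minimizer whenever $\gamma$ and $\rho$ are below some positive constants $\gamma_0$ and $\rho_0$.

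Otherwise, take $\gamma,\rho\to0$ and points $z_n$ in such components with $D_A(z_n)\ge1-c_S>\delta(w)$. The right endpoint of the component can be moved left, so (12) gives $D_A\le\delta(w)$ there. Since $|D_A'|\le C/\rho$, the component contains $[z_n,z_n+c\rho]$.

Let $q$ be a weak\* limit of $\mathbf 1_A(z_n+\rho\,\cdot)$. For $0\le\tau<c/2$, put $q_\tau=q-\mathbf 1_{(0,\tau)}$ and $J=(z_n,z_n+\tau\rho)$. The function $q_\tau$ equals $1$ on $(c/2,c)$. Gaussian convolution is injective on bounded functions, so the analytic function $q_\tau*\psi-c_L$ has isolated zeros. Hence $D_{A\setminus J}(z_n+\rho\,\cdot)$ converges locally uniformly, and its limit is continuous in $\tau$.

For a small fixed $\tau>0$, it follows that $D_{A\setminus J}-\delta$ is bounded below by a positive constant on $J$. By (11), removing $J$ lowers $\mathcal E$ by at least $c\rho$. It raises the charge by only $\gamma\rho=o(\rho)$, contradicting minimality.

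To choose the charge, define

$$
Q(L)=\int\max\{\Psi(\xi)-\Psi(\xi-L)-c_L,\,0\}\,d\xi,\qquad
\Gamma(\delta)=\sup_{L\ge0}\{\delta L-Q(L)\}.
$$

We have $Q(L)=0$ for small $L$ and $Q(L)/L\to1-c_L$ as $L\to\infty$. Thus $\Gamma$ is finite and convex on $[0,1-c_L)$, vanishes at zero, and is positive elsewhere. Set $\gamma(t)=p(t)\Gamma(\delta(t))$.

The ratio $\Gamma(\delta)/\delta$ is nondecreasing, and $p\delta$ decreases strictly to zero as $t\uparrow\theta_0$. We can therefore choose $\theta_1$ so that $\gamma(\cdot)$ is continuous, strictly decreasing and below $\gamma_0$ on $[\theta_1,\theta_0]$.

Now take the sequence in the statement. Every component has length $O(\rho)$, since otherwise $D_A$ would approach $1$ at its midpoint. Every component $J$ other than the first has length at least $c\rho$: deleting it saves $\gamma(t_n)\rho$ and raises $\mathcal E$ by at most $C|J|$.

If intervals $J$ shrink to a point $t'$ and $|J|/\rho\to L$, dominated convergence gives

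$$
\mathcal E(J)/\rho\to p(t')[Q(L)-\delta(t')L]. \tag{14}
$$

For every $c\ge0$, the function $x\mapsto\max\{x-c,0\}$ is superadditive on $[0,\infty)$. Hence $\mathcal E(A)\ge\mathcal E(A\setminus J)+\mathcal E(J)$ for $J\subset A$. Minimality then requires $-\mathcal E(J)\ge\gamma(t_n)\rho$ for every component other than the first. By (14), components cannot accumulate at any $t'>t$.

Conversely, suppose that intervals disjoint from $A$, of length much greater than $\rho$, have midpoints tending to $t'\in(\theta_1,t)$. Insert an interval $J$ of length $L\rho$ at the midpoint. By dominated convergence, $[\mathcal E(A\cup J)-\mathcal E(A)]/\rho$ has the same limit as (14). Since $\gamma(t')>\gamma(t)$, a suitable $L$ lowers (13). Gaps are therefore $O(\rho)$ on compact subsets of $(\theta_1,t)$. Together with the lower bound on component lengths, this proves claim 2.

Eventually, then, $N\ge1$ and $e_{2N+1}<\theta_0$. If $e_1=w$, the first-order conditions give

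$$
D_A(w)\ge\delta(w)>\delta(e_2)=D_A(e_2).
$$

But Lemma 2 makes $D_A$ nondecreasing up to $e_2$. This proves claim 3. All components are now nondegenerate, so claim 1 follows as well. ∎

With $\sigma>0$, traders' indifference conditions only approximate (12). The next two lemmas, proved in the appendices, turn a minimizer into an exact equilibrium.

**Lemma 5.** *In the setting of Lemma 4, for all large $n$ some minimizer $e^*$ is an isolated critical point of $\mathcal E$ in $\mathbb R^{2N+1}$.*

**Lemma 6.** *Fix a small $\rho$. Let $w<e_1^*<\dots<e_{2N+1}^*<\theta_0$ be a local minimum and an isolated critical point of $\mathcal E$. Suppose $D_A<1-c_S$ on $A=A(e^*)$. For all small $\sigma$ there is a pure-strategy equilibrium such that, as $\sigma\to0$,*

$$
\big\|W-\mathbf 1\{\theta<w\}-(1-D_A)\mathbf 1_A\big\|_{L^1}\to0 .
$$

**Proposition 4.** *Suppose (G) holds and $c_S<\lambda$. There is a positive function $\sigma_0$ with the following property. For every vanishing sequence with $\sigma_n\le\sigma_0(\rho_n)$, every $t\in(\theta_1,\theta_0)$ is the frontier of a limit outcome along a subsequence. The number of equilibria tends to infinity along the whole sequence.*

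*Proof.* For each $\rho$, consider the finitely many $t\in\rho\mathbb Z\cap(\theta_1,\theta_0)$ for which some minimizer with charge $\gamma(t)$ satisfies the hypotheses of Lemma 6. Fix one such minimizer for each. Choose $\sigma_0(\rho)$ so that, for $\sigma\le\sigma_0(\rho)$, all the corresponding equilibria exist with $L^1$ error at most $\rho$.

Given $t$, take grid points $t_n\to t$. By Lemmas 4 and 5, they qualify for large $n$. The resulting collapse probabilities converge weak\* to zero above $t$. Because $1-D_A>c_S$ on $A$, their integrals over any open subinterval of $(\theta_1,t)$ are eventually bounded away from zero. Every weak\* limit point therefore has frontier $t$. The same estimates show that finitely many distinct values of $t$ give distinct equilibria for all large $n$. ∎

## 6 The exact boundary

**Theorem 1.** *Suppose (G) holds and $c_S\notin\{\lambda,\bar c\}$. The following are equivalent:*

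1. *$\lambda<c_S<1-\lambda(1-c_L)$;*
2. *the game has exactly one Bayesian equilibrium whenever $\rho$ and $\sigma/\rho$ are sufficiently small;*
3. *there is exactly one limit outcome as $\rho\to0$ and $\sigma/\rho\to0$.*

*Whether or not these statements hold, every limit outcome equals $0$ almost everywhere above $1-c_S$, and equals $1$ almost everywhere below*

$$
\theta_*=\begin{cases}1-\max\{c_S,\lambda\},&c_S<\bar c,\\[4pt] \dfrac{1-c_S}{1-c_L}-\lambda,&c_S>\bar c.\end{cases}
$$

*Neither bound can be improved. The bounds remain valid without (G). If $c_S>\lambda$, the entire theorem holds without (G).*

*Proof.* Proposition 2 and Lemma 1 show that statement 1 implies the other two. If it fails, either $c_S<\lambda$ or $c_S>\max\{\lambda,\bar c\}$. In the first case, Proposition 4 contradicts statements 2 and 3. In the second, Lemma 1 and Proposition 3 supply equilibria with limit thresholds $\theta_0>0>\theta_D$.

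For the bounds, pass to a subsequence as in Lemma 3. Above $\theta_0$ we have $M\to0$, so eventually $W=0$. If $c_S>\bar c$, Lemma 3 gives $z\ge\theta_D$. If $c_S<\bar c$, it gives $z>0$, and Proposition 1 then gives $z=\theta_0$ or $z\ge1-\lambda$. In all cases $\theta_*\le\min\{z,1-\lambda\}$. Below $\theta_*$ we therefore have $M\to1>\theta+\lambda$, so eventually $W=1$.

The upper bound is sharp by Lemma 1 if $c_S>\lambda$, and by Proposition 4 if $c_S<\lambda$. The lower bound is attained in Proposition 3 if $c_S>\bar c$, and in Lemma 1 under (1).

In the remaining case, $\theta_*=1-\lambda$. Above this state, $W=(1-D)\mathbf 1_P$. The defender abstains only when $\Pr(P\mid y)\le c_L$. For every compact interval $I\subset(1-\lambda,\infty)$, it follows that

$$
\int_IpW\,d\theta=\Pr(\theta\in P,\ g=0,\ y\in I)+o(1)\le c_L\int_Ip\,d\theta+o(1).
$$

Limit outcomes exist by Proposition 4, and each is at most $c_L<1$ almost everywhere above $1-\lambda$. ∎

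## 7 Interpretation and scope

The two inequalities in (1) have separate meanings. The first says that the defender cannot defeat a unanimous attack at the benchmark threshold. The second says that the defense a marginal trader can expect, whose probability is at most $1-c_L$ in the limit, cannot push the cutoff below zero. When both hold, the lowest pivotal states form bands too narrow for the defender to detect. The first-gap argument rules out every way of assembling such bands into a set worth defending.

The window is nonempty exactly when $\lambda<1/(2-c_L)$. For given costs, a defender with sufficiently small capacity leaves selection intact. If $\lambda<c_S\le1-\lambda$, uniqueness holds for every defense cost, although the required precision depends on that cost.

Outside the window, defense creates more favorable equilibria. Under the assumptions of Theorem 1, however, the supremum of limit frontiers remains $1-c_S$, its value without a defender. Neither greater capacity nor cheaper intervention lowers it.

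The certified example of Lukyanov and Yosifov has $(\lambda,c_L,c_S)=(0.8,0.71,0.919)$, so $\bar c=0.768$. Its signal precisions lie outside our regime. Its payoffs nevertheless produce multiplicity in our limit, with thresholds $0.081$ and approximately $-0.521$, for every prior and noise distribution allowed in Section 2.

The characterization concerns small $\sigma/\rho$. It does not cover a defender whose information is comparable to the traders' or better, and we do not classify the cases $c_S=\lambda$ and $c_S=\bar c$. The constant $\bar\varepsilon$ and the function $\sigma_0$ are not quantified. In particular, Proposition 4 does not establish a continuum at a fixed noise ratio. Outside the window we bound all limit outcomes but do not list them.

## Appendix A. Proof of Lemma 5

We use two properties of the Gaussian kernel (Karlin, 1968). First, for increasing sequences $y_k$ and $e_i$, every minor of the matrix $(\psi_\rho(y_k-e_i))$ is positive. That is, the matrix is strictly totally positive.

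Second, consider a signed measure with a nonzero density of at most linear growth that changes sign at exactly $j$ points, possibly together with atoms at those points. Its convolution with $\psi_\rho$ has at most $j$ real zeros, counted with multiplicity. Indeed, up to a positive factor the convolution is a Laplace transform in $\theta/\rho^2$. Apply $\rho^2\,d/d\theta-y_0$ once for each sign-change point $y_0$. By Rolle's theorem, each application loses at most one zero. The result is the transform of a nonzero measure of one sign, which has no zeros.

Fix an optimal $N$. Among the minimizers with this $N$, which form a compact set, choose $e^*$ with the largest last coordinate. We drop the asterisk from its coordinates.

*Counting zeros.* The function $V_A$ has at most $2N+2$ zeros. Up to finitely many points, the defense set is therefore a union $B$ of $j\le N+1$ disjoint compact intervals. Put

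$$
Z(\theta)=(1-\theta)(1-D_A(\theta))-c_S,
$$

which equals $(1-\theta)(\delta-D_A)$ for $\theta<1$. Since $\psi$ is Gaussian,

$$
Z(\theta)=\int_{B^c}\big[(1-y)\psi_\rho(y-\theta)-\rho^2\psi_\rho'(y-\theta)\big]\,dy-c_S .
$$

Thus $Z$ is the Gaussian convolution of a measure with density $(1-y)\mathbf 1_{B^c}(y)-c_S$ and atoms on $\partial B$. The set $B$ lies below $\max A+O(\rho)<\theta_0$. The density changes sign exactly on $\partial B\cup\{\theta_0\}$, so $Z$ has at most $2j+1$ zeros.

The function $Z$ vanishes at the $2N+1$ points $e_i$. For fixed $t'\in(t,\theta_0)$ we have $D_A(t')\to0$, so $Z(t')>0>Z(\theta_0)$. This gives another zero above $\max A$. Hence $j=N+1$, and $V_A$ has exactly $2N+2$ zeros $y_k$, all simple. In particular, $\mathcal E$ is real analytic near $e^*$.

Since $Z$ is positive near $-\infty$ and negative near $+\infty$, it has exactly $2N+3$ zeros with multiplicity. Let $\zeta$ be the one not yet counted. Then

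$$
\chi_i:=\frac{(-1)^{i+1}Z'(e_i)}{(1-e_i)\,p(e_i)}
$$

is negative when $e_i<\zeta$ and nonnegative when $e_i\ge\zeta$.

*The Hessian.* Let $H$ be the Hessian of $\mathcal E$ at $e^*$, and define

$$
T_{ij}=\sum_k\frac{\psi_\rho(y_k-e_i)\,\psi_\rho(y_k-e_j)}{|V_A'(y_k)|}.
$$

By the Cauchy–Binet formula, $T$ is strictly totally positive. Differentiating (12) shows that $H\xi=0$ is equivalent to

$$
(T\mu)_i=\chi_i\mu_i\ \text{ for all }i,\qquad\text{where }\mu_i=(-1)^{i+1}p(e_i)\xi_i . \tag{15}
$$

We claim that no nonzero solution has $\mu_{2N+1}=0$. Suppose one does. Normalize its last nonzero entry to be positive, and let $\kappa$ be its number of sign changes. Choose $i_0<\dots<i_\kappa$ with $(-1)^{\kappa-l}\mu_{i_l}>0$, and put $i_{\kappa+1}=2N+1$.

Set $j_l=i_l$ if $\chi_{i_l}<0$, and $j_l=i_{l+1}$ otherwise. The negative $\chi_i$ form an initial segment, so $j_0<\dots<j_\kappa$. By (15),

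$$
(-1)^{\kappa-l}(T\mu)_{j_l}\le0\qquad(l=0,\dots,\kappa). \tag{16}
$$

Keep the rows $j_l$ of $T$. Sum its columns, with weights $|\mu_i|$, over the $\kappa+1$ consecutive blocks on which $\mu$ has one sign. The resulting square matrix is strictly totally positive, and it maps $((-1)^{\kappa-l})_l$ to $((T\mu)_{j_l})_l$. The last row of its inverse has signs $(-1)^{\kappa-l}$. Applying that row and using (16) gives $1\le0$. This proves the claim.

*Isolation.* Since $H$ is positive semidefinite, the claim makes its leading $2N\times2N$ block positive definite. By the implicit function theorem, the first $2N$ first-order conditions define an analytic curve near $e^*$, parameterized by the last coordinate. The curve contains all nearby critical points.

If $\mathcal E$ were constant along this curve, there would be a minimizer with a larger last coordinate. Its restriction is therefore analytic and nonconstant, and so has isolated critical points. ∎

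## Appendix B. Proof of Lemma 6

For $e$ in a small closed ball around $e^*$, let traders attack on $(-\infty,w]\cup A(e)$. Then

$$
M(\theta)=\sum_i(-1)^{i+1}F((e_i-\theta)/\sigma).
$$

All limits below are taken as $\sigma\to0$, with $\rho$ fixed, and are uniform in $e$.

The equation $M=\theta$ has one simple solution within $O(\sigma)$ of each $e_i$, and no others. The equation $M=\theta+\lambda$ requires $\theta\le w$. On that half-line $M\to1$ and $M'\to0$, so there is one solution, which is simple and tends to $w$.

Thus $P$ is a union of $N+1$ intervals whose endpoints are continuous in $e$ and converge to those of $A(e)$. Let the defender best respond. His gain has finitely many zeros, so $D$ is continuous in $e$ and converges uniformly to $D_{A(e)}$.

By (R), $u(e_i+\sigma\xi)$ converges in $C^1_{\rm loc}$ to

$$
[1-D_{A(e)}(e_i)]\,G_i(\xi)-c_S,\qquad
G_i(\xi)=\begin{cases}1-F(\xi+F^{-1}(e_i)),&i\text{ odd},\\ F(\xi+F^{-1}(1-e_i)),&i\text{ even}.\end{cases} \tag{17}
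$$

Since $G_i(0)=1-e_i$, the continuous vector field

$$
e\longmapsto\left(\frac{(-1)^i\,p(e_i)\,u(e_i)}{1-e_i}\right)_i
$$

converges uniformly to $\nabla\mathcal E$.

The gradient of a $C^1$ function has local degree one at an isolated critical point that is a local minimum (Amann, 1982). The field therefore has zeros $e^\sigma\to e^*$. At such a zero, every marginal trader is indifferent.

For any fixed $K$, the strict monotonicity in (17) gives $u$ the required sign within $K\sigma$ of each cutoff. Consider the other signals in $[-2,2]$, with $K$ large. At a signal prescribing abstention, the event $M<\theta$ has posterior probability arbitrarily close to one, so $u<0$. At a signal prescribing attack, the same is true of the event $M\ge\theta$. On that event either $W=1$, or the state is pivotal and

$$
W\ge1-\max_AD_A-o(1),
$$

which exceeds $c_S$ by a fixed margin. Hence $u>0$. Signals outside $[-2,2]$ are covered by the dominance bounds in Section 2.

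The profile is therefore an equilibrium. Convergence of $P$ and $D$ gives the stated limit of $W$. ∎
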